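# Zero-Noise Selection of Complete Solutions of the Rayleigh Quotient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Rayleigh quotient flow of a symmetric matrix reaches eigenvectors in finite time and can leave each intermediate one in infinitely many directions. We determine the continuation selected by vanishing Brownian noise. The matrix has order $n\ge3$ and simple eigenvalues, the initial point is generic, and the shift has an imaginary part $\delta$ with $\epsilon\log(1/\delta)\to\infty$, where $\epsilon$ is the noise variance. The limit is a random complete solution whose escape directions form a Markov chain. Each escape direction is found by running a spherical Brownian motion from the arrival direction until a principal value integral returns to zero. If it never returns, the direction is drawn from a fixed law. The sign of an explicit hyperelliptic integral decides whether this loss of memory can occur. It never occurs at the second eigenvector, and for $n\ge4$ it has positive probability at the penultimate one.

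**Keywords:** Rayleigh quotient flow, finite time convergence, zero-noise limit, principal value, symmetric eigenvalue problem.

## 1 Introduction

Projecting the update of the Rayleigh quotient iteration onto the sphere gives a flow along which the Rayleigh quotient grows at a constant rate (Chu, 1986). Mahony and Absil (2003) obtained its phase portrait, and a subspace version followed (Absil *et al.*, 2008). A solution arrives at an eigenvector in finite time and can be continued along any *escape direction* in which the quotient increases. The resulting *complete solutions* are parameterised by these directions, which the equation leaves free. It is natural to ask which of them a slightly noisy system would follow.

Selection by small noise goes back to Bafico and Baldi (1982). Multidimensional results are known for locally integrable drifts that are singular at a point or on a hyperplane (Delarue & Maurelli, 2019; Kulik & Pilipenko, 2020; Pilipenko & Proske, 2021). The closest works follow a trajectory into a singular point and out again. Drivas *et al.* (2020) treat homogeneous fields that are $C^1$ off the origin, and obtain the outgoing law from an attractor of the angular dynamics. Grotto and Viviani (2026) treat three-vortex collapse, where a Gaussian fluctuation accumulated during the approach decides the outcome. These results do not cover the Rayleigh quotient flow. Its leading term at an eigenvector is $\xi/(\xi^T(A-\lambda_kI)\xi)$, which has no angular dynamics and fails to be locally integrable along a whole cone. To our knowledge its selection problem has not been considered.

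In this paper the problem is solved for simple eigenvalues, generic initial points and isotropic noise, when the regularisation of the shift is removed sufficiently fast (Eq. 5). The main result is Theorem 4.5. The limit does not wait at intermediate eigenvectors, and its escape law depends on the arrival direction. That law may also contain a component in which the arrival direction is forgotten, and Proposition 3.5 says exactly when it does.

The method builds on the representation of self-similar diffusions by Markov additive processes (Alili *et al.*, 2017), on first passage problems for fluctuating additive functionals (London *et al.*, 1982), and on principal values for linear Brownian motion (Biane & Yor, 1987).

Section 2 introduces the perturbed flow. Section 3 constructs the escape law and derives its properties. Section 4 discusses small matrices and then proves the limit theorem. Section 5 concludes.

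## 2 The Rayleigh Quotient Flow and its Perturbation

In this section the flow is integrated and the perturbed equation is written in polar coordinates about an eigenvector.

Throughout, $A=A^T\in\mathbb R^{n\times n}$ with $n\ge3$ has eigenvalues $\lambda_1<\dots<\lambda_n$ and orthonormal eigenvectors $v_i$. For $x\in S^{n-1}$ put $r_A(x)=x^TAx$ and $\pi_x=I-xx^T$. The flow is
$$\dot x=\pi_x(A-r_A(x)I)^{-1}x.\tag{1}$$
The letters $c,C$ denote positive constants that may change from line to line.

Let $\Sigma_k$ be the unit sphere of $v_k^\perp$ and put $Q_k(\theta)=\theta^T(A-\lambda_kI)\theta$. Write $\Sigma_k^+,\Sigma_k^-,\Sigma_k^0$ for the sets where $Q_k$ is positive, negative and zero. Near $v=\pm v_k$ use the coordinates
$$x=v\cos\phi+\theta\sin\phi,\qquad \rho=\tan\phi,\qquad u=r_A(x)-\lambda_k=Q_k(\theta)\sin^2\phi,$$
and call $\theta\in\Sigma_k$ the *direction* of $x$.

The orbits in the region $\lambda_k<r_A<\lambda_{k+1}$ are $x=y/|y|$, where $\dot r=2$ and
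$$y(r)=\sum_i b_i|\lambda_i-r|^{-1/2}v_i,\qquad \sum_{i\le k}b_i^2=\sum_{i>k}b_i^2>0.\tag{2}$$
Indeed, $y^T(A-rI)y=0$ and $2y'=(A-rI)^{-1}y$, and every point of the region lies on such a curve. If $b_{k+1}\ne0$, the orbit tends to $\operatorname{sgn}(b_{k+1})v_{k+1}$. Its direction tends to a positive multiple of $\sum_{i\ne k+1}b_i|\lambda_i-\lambda_{k+1}|^{-1/2}v_i$. This *arrival direction* lies in $\Sigma_{k+1}^-$, since $Q_{k+1}$ takes the value $-b_{k+1}^2$ on that sum.

The orbit through a point near $v=\pm v_k$ with direction $\theta\in\Sigma_k^+$ has
$$b_k=\pm\cos\phi\sqrt{Q_k(\theta)},\qquad b_i=|\lambda_i-\lambda_k-u|^{1/2}\,v_i^T\theta\quad(i\ne k).\tag{3}$$
At $\phi=0$ this gives the solution that leaves $v$ with escape direction $\theta$. Where $b_k\ne0$, the point $y/|y|$ is continuous in $(b,r)$ up to $r=\lambda_k$. A complete solution is obtained by joining such arcs until $\pm v_n$ is reached. We hold it constant afterwards.

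Noise carries the state across the singular sets $r_A=\lambda_k$, so the vector field must be given a meaning there. Replace the shift by $r_A(x)+\mathrm i\delta$, with $\delta>0$, and take real parts. With $\psi_\delta(z)=z/(z^2+\delta^2)$, let $X$ be the diffusion on $S^{n-1}$ with generator
$$\mathcal L=\frac\epsilon2\Delta+V_\delta,\qquad V_\delta(x)=\pi_x\,\psi_\delta(A-r_A(x)I)\,x.\tag{4}$$
All limits of $X$ are taken in the regime
$$\epsilon\to0,\qquad \epsilon\log(1/\delta)\to\infty.\tag{5}$$
In particular, $\delta$ may vanish arbitrarily fast. The derivative of the quotient along $V_\delta$ is
$$V_\delta r_A=2\sum_i(v_i^Tx)^2\frac{(\lambda_i-r_A)^2}{(\lambda_i-r_A)^2+\delta^2}\ \ge0.\tag{6}$$

Separating the $k$th spectral component gives, in a fixed neighbourhood of $v$,
$$V_\delta=\psi_\delta(u)\sin\phi\cos\phi\,\partial_\phi+U_\delta,\qquad |U_\delta|\le C\rho.\tag{7}$$
Recall that $\Delta=\partial_\phi^2+(n-2)\cot\phi\,\partial_\phi+\sin^{-2}\!\phi\,\Delta_{\Sigma_k}$. In the clock $d\tau=\epsilon\,dt/\sin^2\phi$, the direction of $X$ is therefore a Brownian motion on $\Sigma_k$ with an added drift $O(\rho^2/\epsilon)$. The coordinate $s=\log\rho$ satisfies
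$$ds=\frac1\epsilon\psi_\eta(Q_k(\theta))\,d\tau+\sqrt{1+\rho^2}\,dB+O(1+\rho^2/\epsilon)\,d\tau,\qquad \eta=\delta(1+e^{-2s}).\tag{8}$$
Here $B$ is a Brownian motion orthogonal to the angular noise. Both terms of size $\rho^2/\epsilon$ come from $U_\delta$.

**Remark 2.1** Regularisation without noise does not select a complete solution. If $\epsilon=0$, Eq. 7 bounds $|\dot\theta|$ uniformly in $\delta$. After arrival at an intermediate eigenvector, $Q_k(\theta)$ thus remains negative for a time bounded below. During this time $r_A$ cannot pass $\lambda_k$. □

## 3 The Escape Law at an Eigenvector

In this section the limiting escape law is constructed. Equation 8 suggests that $\epsilon s$ behaves like the integral of $1/Q_k$ along a Brownian path, so we begin with that integral.

Fix $1<k<n$ and drop the index $k$. Let $\sigma$ be normalised surface measure on $\Sigma$. Under $\mathbb P_\theta$, let $\Theta$ be Brownian motion on $\Sigma$ started at $\theta$, and put
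$$q_\tau=Q(\Theta_\tau),\qquad H^\eta_t=\int_0^t\psi_\eta(q_\tau)\,d\tau.$$

**Lemma 3.1 (principal value)** *There is a continuous additive functional $H$ such that, for all $\theta$ and $0<t,\eta\le1$,*
$$\mathbb E_\theta\sup_{\tau\le t}|H^\eta_\tau-H_\tau|\le C(\eta+\eta^{1/2}t^{1/4}),\tag{9}$$
$$\mathbb E_\theta\sup_{\tau\le t}|H_\tau|\le C\sqrt t.\tag{10}$$
*One has $\dot H=1/q$ wherever $q\ne0$, and the law of $(\Theta,H)$ is weakly continuous in $\theta$. Every exponential moment of $M=\sup_{\tau\le1}|H_\tau|$ is bounded uniformly in $\theta$.*

**Proof** The critical values of $Q$ are the nonzero numbers $\lambda_i-\lambda_k$. Hence there is a smooth function $\chi$ with $\chi|\nabla Q|^2=2$ on a strip $|Q|\le h_0$. Tanaka's formula bounds the expected local times of $q$ at time $t\le1$ by $C\sqrt t$. For $f\ge0$ supported in $[-h_0,h_0]$, the occupation formula then gives
$$\mathbb E_\theta\int_0^tf(q_\tau)\,d\tau\le C\sqrt t\,\|f\|_{L^1}.\tag{11}$$

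Put $G(q,\eta)=\frac12\int_0^q\log(z^2+\eta^2)\,dz$, so that $G_{qq}=\psi_\eta$ and $G_\eta=\arctan(q/\eta)$. Set $\Phi_\eta=\chi\,G(Q,\eta)$ and $R_\eta=\frac12\Delta_\Sigma\Phi_\eta-\psi_\eta(Q)$. If $W$ is the martingale part of $\Theta$, Itô's formula reads
$$H_t^\eta=\Phi_\eta(\Theta_t)-\Phi_\eta(\Theta_0)-\int_0^t\nabla\Phi_\eta\cdot dW-\int_0^tR_\eta\,d\tau.\tag{12}$$
The terms containing $\psi_\eta$ cancel in $R_\eta$ on the strip. Off $\Sigma^0$ it follows that $|\nabla\Phi_0|+|R_0|\le C(1+|\log|Q||)$ and
$$|\Phi_\eta-\Phi_0|\le C\eta,\qquad |\nabla(\Phi_\eta-\Phi_0)|+|R_\eta-R_0|\le C\eta+C\log(1+\eta^2/Q^2).\tag{13}$$

Define $H$ by the right side of Eq. 12 at $\eta=0$. Since $\int\log^2(1+\eta^2/z^2)\,dz=C\eta$, Eqs. 11 and 13 and Doob's inequality give Eq. 9. Taking $\eta=\sqrt t$ and using $|\psi_\eta|\le1/\eta$ gives Eq. 10. By the Markov property, $H^\eta\to H$ in probability uniformly on bounded time intervals, and the convergence is uniform in $\theta$. This yields the derivative of $H$ and the weak continuity.

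Finally, Eq. 11 gives $\mathbb E_\theta\int_0^t(1+|\log|q||)^2d\tau\le C\sqrt t$. By Khas'minskii's lemma, this integral over $[0,1]$ has exponential moments of every order, uniformly in $\theta$. It controls the drift and the bracket in Eq. 12. The claim about $M$ follows from the exponential martingale and the Cauchy–Schwarz and Doob inequalities. △

For real $\ell$ let $T_\ell=\inf\{\tau>0:H_\tau=\ell\}$. Call $(\theta,\ell)$ *admissible* if $\ell>0$, or if $\ell=0$ and $\theta\in\Sigma^-$. For such pairs define
$$K_\ell(\theta,\cdot)=\mathbb P_\theta(T_\ell<\infty,\ \Theta_{T_\ell}\in\cdot).$$

**Lemma 3.2 (transversal crossing)** *For admissible $(\theta,\ell)$, the measure $K_\ell(\theta,\cdot)$ is carried by $\Sigma^+$ and is absolutely continuous with respect to $\sigma$.*

**Proof** We first show that $K_\ell(\theta,\Sigma^+)\ge c$ whenever $Q(\theta)\ge0$ and $\ell>0$ is small.

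For small $h$, the set $\{Q\ge h\}$ contains a ball of radius $h$ within distance $Ch$ of $\theta$. Hence $\mathbb P_\theta(q_{h^2}\ge h)\ge2c_1$ for some constant $c_1>0$. By Eq. 10 there is a constant $N$ with $\mathbb P_\theta(\sup_{\tau\le h^2}|H_\tau|\ge Nh)\le c_1$. Take $h=\ell/N$. With probability at least $c_1$, one has $T_\ell>h^2$, $z:=q_{h^2}\ge h$ and $\ell-H_{h^2}<2Nz$.

From there, $\Theta$ stays within distance $cz$ of its position for a further time $4Nz^2$ with probability bounded below. On this event $z/2\le q\le2z$, so $H$ gains at least $2Nz$ while $q>0$. This proves the bound.

Now let $\theta$ and $\ell>0$ be arbitrary. Put $E=\{T_\ell<\infty,\ q_{T_\ell}>0\}$ and $S_j=T_{\ell-1/j}$ for $j>1/\ell$. Then $S_j\uparrow T_\ell$, so $E\in\bigvee_j\mathcal F_{S_j}$. Since $H$ decreases where $q<0$, one has $q_{S_j}\ge0$ whenever $S_j$ is finite. Thus $\mathbb P(E\mid\mathcal F_{S_j})\ge c$ on $\{T_\ell<\infty\}$ for large $j$. Lévy's zero-one law gives $E=\{T_\ell<\infty\}$ almost surely.

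On $E$ there are a rational $t<T_\ell$ and a ball $D\Subset\Sigma^+$, from a fixed countable base, such that $\Theta$ stays in $D$ during $[t,T_\ell]$. Run in the clock $H$ and killed on leaving $D$, the process $\Theta$ has the uniformly elliptic generator $\frac12Q\Delta_\Sigma$. It therefore has a density at time $\ell-H_t>0$. Taking the union over $t$ and $D$ proves absolute continuity.

The case $\ell=0$ reduces to $\ell>0$ by stopping when $q$ first reaches $Q(\theta)/2$. △

Applied to $-A$, the lemma shows that negative levels are first reached with $q<0$.

For $\ell>0$ put $p_\ell(\theta)=K_\ell(\theta,\Sigma)$ and $\hat K_\ell=K_\ell/p_\ell$. The last step of the next proof is the argument of Champagnat and Villemonais (2016).

**Lemma 3.3 (restart law)** *For $\ell>0$ one has*
$$\inf p_\ell\ge c\sup p_\ell>0,\tag{14}$$
*with $c$ independent of $\ell$. There is a probability measure $\nu\ll\sigma$ on $\Sigma^+$ such that $\hat K_\ell(\theta,\cdot)\to\nu$ in total variation as $\ell\to\infty$, uniformly in $\theta$.*

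**Proof** Take balls $D'\Subset D\Subset\Sigma^+$. The density of $\Theta_1$ is bounded above and below. For large $\ell_0$, the event $\{\Theta_1\in D',\ M\le\ell_0-1\}$ therefore has probability bounded below in $\theta$. On this event $\ell_0-H_1\in[1,2\ell_0]$. The killed diffusion of the preceding proof has a continuous positive density on $D$. Hence
$$K_{\ell_0}(\theta,\cdot)\ge c\,\sigma(\cdot\cap D')\qquad\text{for all }\theta\in\Sigma.\tag{15}$$

Set $p_\ell=1$ for $\ell\le0$. Equation 15 gives $p_{\ell+\ell_0}\ge cp_\ell$. Thus $p_\ell\le Ce^{Ca}p_{\ell+a}$ for all real $\ell$ and $a\ge0$. The Markov property at time $1$ now gives
$$c\,\mathbb E_\theta[e^{-CM}p_\ell(\Theta_1)]\le p_\ell(\theta)\le C\,\mathbb E_\theta[e^{CM}p_\ell(\Theta_1)].$$
Let $\bar p=\sup p_\ell$ and $J=\int p_\ell\,d\sigma$. By the Cauchy–Schwarz inequality and Lemma 3.1, the upper bound gives $\bar p\le C(\bar pJ)^{1/2}$, so $\bar p\le CJ$. The lower bound gives
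$$cJ\le\mathbb E_\theta\,p_\ell(\Theta_1)\le\mathbb E_\theta[e^{-CM}p_\ell(\Theta_1)]^{1/2}\,\mathbb E_\theta[e^{CM}p_\ell(\Theta_1)]^{1/2}\le C\big(p_\ell(\theta)\,\bar p\big)^{1/2}.$$
Together these prove Eq. 14.

For $a,\ell>0$ the strong Markov property gives
$$\hat K_{a+\ell}(\theta,\cdot)=\int\frac{K_a(\theta,d\theta')\,p_\ell(\theta')}{p_{a+\ell}(\theta)}\,\hat K_\ell(\theta',\cdot).$$
The closed convex hulls of $\{\hat K_\ell(\theta,\cdot):\theta\in\Sigma\}$ therefore decrease with $\ell$. For $a=\ell_0$, Eqs. 14 and 15 show that the mixing measure dominates $c\,\sigma(\cdot\cap D')$, uniformly in $\theta$ and $\ell$. Each step $\ell_0$ thus reduces the total variation diameter of the hull by a fixed factor. The hulls shrink to a single measure $\nu$, whose remaining properties follow from Lemma 3.2. △

**Definition 3.4 (escape law)** *For $\theta\in\Sigma^-$, the* restart probability *is $\omega(\theta)=\mathbb P_\theta(T_0=\infty)$, and the* escape law *is*
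$$\Gamma(\theta,\cdot)=K_0(\theta,\cdot)+\omega(\theta)\,\nu.\tag{16}$$

With positive probability $\Theta$ stays in $\Sigma^-$ until $H$ reaches any prescribed negative level. Since $D'$ in Eq. 15 was arbitrary, $\Gamma(\theta,\cdot)$ is equivalent to surface measure on $\Sigma^+$.

By Eq. 9, the mean growth rate of $H$ is
$$m=\mathbb E_\sigma H_1=\lim_{\eta\downarrow0}\int_\Sigma\psi_\eta(Q)\,d\sigma.$$

**Proposition 3.5 (restart criterion)** *If $m_k\ge0$, then $T_\ell<\infty$ almost surely for every admissible pair, so $\omega_k\equiv0$. If $m_k<0$, then $\sup p_\ell\to0$ as $\ell\to\infty$, and $\omega_k>0$ everywhere on $\Sigma_k^-$. For $n=3$ one has $m_2=0$. For $n\ge4$, with $\lambda_0=-\infty$,*
$$m_k=\frac{n-3}2\sum_{0\le2j<k}(-1)^j\int_{\lambda_{2j}}^{\lambda_{2j+1}}\frac{(\lambda_k-z)^{n/2-2}}{\sqrt{\det(A-zI)}}\,dz.\tag{17}$$
*In particular, $m_2>0>m_{n-1}$ for $n\ge4$.*

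**Proof** The ergodic theorem and the integrability of $M$ give $H_\tau/\tau\to m$ almost surely under $\mathbb P_\sigma$. The same holds under $\mathbb P_\theta$, since $\Theta_1$ has a density.

If $m<0$, then $H$ is bounded above. Hence $p_\ell\to0$, uniformly by Eq. 14. Choose $\ell$ with $\sup p_\ell<1$. Since $\mathbb P_\theta(T_{-\ell}<T_0)>0$, it follows that $\omega(\theta)>0$.

Suppose $m\ge0$. Kesten (1975) proved that the partial sums $S_j$ of a stationary sequence satisfy $\liminf S_j/j>0$ almost surely on $\{S_j\to\infty\}$. Applied to $-H_j$, this gives $\limsup H_j>-\infty$, first under $\mathbb P_\sigma$ and then under $\mathbb P_\theta$. For $\ell>0$, the probabilities $\mathbb P(T_\ell<\infty\mid\mathcal F_j)\ge\inf p_{\ell-H_j}$ thus do not tend to zero. Lévy's zero-one law gives $T_\ell<\infty$. The case $\ell=0$ follows as before.

Now let $n\ge4$ and $a_i=\lambda_i-\lambda_k$. A standard Gaussian vector $g$ in $v_k^\perp$ has $\mathbb E|g|^{-2}=1/(n-3)$. For large real $w$, compute $\mathbb E(Q(g)+w|g|^2)^{-1}$ both in polar coordinates and by integrating its Laplace transform. This gives
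$$\int_\Sigma\frac{d\sigma}{Q+w}=\frac{n-3}2\int_0^\infty\prod_{i\ne k}\big(1+y(a_i+w)\big)^{-1/2}dy.$$
With principal branches, the identity extends analytically to $\operatorname{Im}w>0$. Put $w=\mathrm i\eta$, take real parts and let $\eta\downarrow0$. The left side tends to $m$. On the right, $\prod|1+ya_i|^{-1/2}$ is an integrable majorant because the $a_i$ are distinct and nonzero. Each negative factor contributes the phase $-\mathrm i$. The substitution $z=\lambda_k-1/y$ gives Eq. 17.

For $k=2$ the sum has a single positive term. Replacing $A$ by $-A$ gives $m_{n-1}<0$. For $n=3$ the spherical integral equals $(a_1+w)^{-1/2}(a_3+w)^{-1/2}$, whose limit is purely imaginary. △

The next result shows that $\Gamma$ does depend on the arrival direction. Near $\Sigma^0$ the dependence takes a form that is the same for all $A$ and $k$. The one-dimensional calculation in the proof is assembled from classical results.

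**Proposition 3.6 (grazing arrivals)** *Let $Z$ have law $\Gamma(\theta,\cdot)$, and let $\theta\to\theta_*\in\Sigma^0$ within $\Sigma^-$. Then $\omega(\theta)\to0$ and $Z\to\theta_*$ in probability. Moreover, $Q(Z)/|Q(\theta)|$ converges in law to the square of a standard Cauchy variable.*

**Proof** Put $h=|Q(\theta)|$ and $g=|\nabla Q(\theta_*)|$. The process $h^{-1}q_{h^2\tau/g^2}$ converges in law to a linear Brownian motion $\beta$ started at $-1$. Apply Eq. 9 with $h\eta$ in place of $\eta$, and let $h\to0$ and then $\eta\to0$. This shows that $g^2h^{-1}H_{h^2\tau/g^2}$ converges jointly to $\mathrm{p.v.}\int_0^\tau d\tau'/\beta_{\tau'}$. Let $T$ be the first return of this integral to zero. It suffices to show that $T<\infty$ and that $\beta_T$ has the stated law. The crossing is then transversal, so the rescaled return times converge.

We use the following standard facts.

- At the inverse local times of $\beta$ at zero, the principal value integral is a symmetric Cauchy process. Its jumps are the integrals over excursions (Biane & Yor, 1987).
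- The Cauchy process with Lévy density $1/(\pi z^2)$ passes any given positive level by a jump. Its Green function on a half-line is $\pi^{-1}\log\big((\sqrt y+\sqrt z)/|\sqrt y-\sqrt z|\big)$ (Ray, 1958).
- In the clock $\int d\tau/|\beta|$, the process $|\beta|$ before its next zero is the branching diffusion with generator $\frac z2\partial_z^2$ (cf. Bertoin, 1997). Its Laplace transform at time $a$ is $\exp(-z\lambda/(1+\lambda a/2))$.

By the third fact, the integral equals $-2/\mathbf e$ when $\beta$ first vanishes, where $\mathbf e$ is a unit exponential variable. Also, an excursion that survives to age $a$ has at that age an exponential height of mean $a/2$.

The integral is monotone on each excursion. By the first two facts, $T$ is therefore finite and falls inside a positive excursion. By the compensation formula, its age in that excursion is $2\Lambda/\mathbf e$, where $\Lambda$ has density
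$$\frac1{\pi^2z}\log\frac{1+\sqrt z}{|1-\sqrt z|},\qquad z>0.$$
The same formula gives $\beta_T=\Lambda\mathbf e'/\mathbf e$, with $\mathbf e'$ another unit exponential and the three factors independent. For $|p|<1/2$,
$$\mathbb E\,\beta_T^{\,p}=\frac{\tan\pi p}{\pi p}\cdot\frac{\pi p}{\sin\pi p}=\frac1{\cos\pi p}.$$
This is the Mellin transform of a squared standard Cauchy variable. △

## 4 The Zero-Noise Limit

Subsection 4.1 describes the limit for small matrices. Subsection 4.2 proves convergence for all $n\ge3$.

### 4.1 Cases $n=3$ and $n=4$

For $n=3$, the set $\Sigma_2^+$ consists of two arcs of a circle, centred at $\pm v_3$. Since $m_2=0$, there is no restart. The limiting solution ends at $v_3$ or $-v_3$ according to the arc containing $\Theta_{T_0}$, and both outcomes have positive probability. By Proposition 3.6, the probability of $v_3$ tends to one as the arrival direction approaches one end of its arc, and to zero at the other end.

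For $n=4$, Eq. 17 applied to $A$ and $-A$ gives
$$m_2=\frac12\int_{-\infty}^{\lambda_1}\frac{dz}{\sqrt{\det(A-zI)}},\qquad m_3=-\frac12\int_{\lambda_4}^{\infty}\frac{dz}{\sqrt{\det(A-zI)}}.$$
Both behaviours thus occur along the same solution. There is never a restart at $v_2$, while a restart at $v_3$ has positive probability.

### 4.2 General case

Fix $v=\pm v_k$ with $1<k<n$, and assume Eq. 5. The first lemma shows that the escape direction is decided inside the cap $\mathcal C=\{\rho<\epsilon\}$.

**Lemma 4.1 (radial transit)** *Let $\mathcal K\subset\Sigma\setminus\Sigma^0$ be compact and let $\rho_1>0$ be small and fixed. The following hold with probability tending to one, uniformly over initial directions $\theta\in\mathcal K$.*

*i) If $X$ starts at $\rho=\rho_1$ with $Q(\theta)<0$, it reaches $\rho=\epsilon^2$.*

*ii) If $X$ starts at $\rho=\epsilon$ with $Q(\theta)>0$, it reaches $\rho=\rho_1$.*

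*In both cases $\rho\le2\rho_1$ on the way, and the elapsed time $t$ and the change of direction are at most $C_{\mathcal K}\rho_1^2$.*

**Proof** Stop at the first of four events: the target is reached; $\rho$ leaves $(\epsilon^2,2\rho_1)$; the direction moves by $\frac12\operatorname{dist}(\mathcal K,\Sigma^0)$; or $\tau=\sqrt\epsilon$. Until then $\eta\le2\delta\epsilon^{-4}\to0$. The drift in Eq. 8 thus points towards the target and has size at least $c/\epsilon$.

With probability tending to one, the martingale parts of $s$ and of the direction stay below $\epsilon^{1/8}$. On this event $s$ advances at speed at least $c/\epsilon$ over every subinterval, up to an error $2\epsilon^{1/8}$. Consequently $\epsilon^{-1}\int e^{2s}d\tau\le C\rho_1^2$. This bounds the elapsed time and, up to $o(1)$, the change of direction. The distance to be covered in $s$ is $O(\log(1/\epsilon))=o(\epsilon^{-1/2})$. For small $\rho_1$ and $\epsilon$, the process therefore stops at the target. △

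**Lemma 4.2 (no waiting)** *For small $\epsilon$, the expected exit time of $X$ from $\mathcal C$, in the clock $t$, is at most $C\epsilon$ from every starting point.*

**Proof** In $\mathcal C$ one has $|u|\le C\rho^2$ and $|\nabla u|^2\ge c\rho^2$. By Eq. 6,
$$\mathcal Lu\ge\frac{u^2}{u^2+\delta^2}-C\epsilon.$$
Put $\gamma=\kappa\delta\sqrt\epsilon$, with the constant $\kappa$ so large that $\mathcal Lu\ge\epsilon$ where $|u|\ge\gamma$. Let $\mu$ be the expected occupation measure before exit, which is finite by ellipticity. If $F'$ is continuous and piecewise linear with values in $[0,3]$, Itô's formula gives
$$\int\Big(F'(u)\,\mathcal Lu+\frac\epsilon2F''(u)|\nabla u|^2\Big)d\mu\le C\epsilon^2.$$

First let $F'$ rise linearly from $0$ to $1$ on $[\gamma,2\gamma]$ and be constant on either side. The integrand is nonnegative, and we obtain $\mu(u\ge2\gamma)\le C\epsilon$.

Next let $F'$ rise from $1$ to $3$ on $[-\gamma,\gamma]$. The integrand is everywhere at least $-C\epsilon$. It is at least $\epsilon$ outside $\mathcal B=\{\rho^2\le\kappa'\gamma\}$, for a large constant $\kappa'$. Hence $\mu(\mathcal C)\le C\epsilon+C\mu(\mathcal B)$.

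Finally, use the coordinate $\xi=\rho\theta/\sqrt\gamma$ and the time unit $\gamma/\epsilon$. On any fixed ball the noise converges to standard Brownian motion. By Eq. 7, $|V_\delta|\le C\rho(1+|u|/\delta^2)$. The rescaled drift is thus at most $C(\gamma/\epsilon+\kappa^2)$, which is bounded. Also, $\{u\ge2\gamma\}$ contains a fixed ball in the coordinate $\xi$.

By Girsanov's theorem, a path started in $\mathcal B$ lies in that ball one unit later, without having left $\mathcal C$, with probability at least $c$. The Markov property gives $c\,\mu(\mathcal B)\le\mu(u\ge2\gamma)$. The three bounds together yield $\mu(\mathcal C)\le C\epsilon$. △

Inside the cap, measure depth by $Y=\epsilon\log(\rho/\epsilon)\le0$.

**Lemma 4.3 (bounded depth)** *Let $(\theta,\ell)$ be admissible and $L>\ell$. Start $X$ with direction $\theta^\epsilon\to\theta$ and $Y=-\ell^\epsilon$, where $\ell^\epsilon\to\ell$ and $\ell^\epsilon\ge\epsilon$. At the first exit of $Y$ from $(-L,0)$, the pair formed by the direction and $Y$ converges in law to $(\Theta_S,H_S-\ell)$ under $\mathbb P_\theta$, where $S=T_\ell\wedge T_{\ell-L}$.*

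**Proof** Compare $X$ with the diffusion from which $U_\delta$ is removed, both stopped on leaving $\mathcal C$. By Girsanov's theorem and Lemma 4.2, the relative entropy of the first law with respect to the second is
$$\frac1{2\epsilon}\,\mathbb E\int|U_\delta|^2dt\le C\epsilon^2.$$
By Pinsker's inequality we may assume $U_\delta=0$. In the clock $\tau$, the direction is then exactly a Brownian motion $\Theta$. We continue it beyond the exit time $\zeta$ of $Y$. By Eq. 8,
$$dY=\psi_\eta(q)\,d\tau+\epsilon\sqrt{1+\rho^2}\,dB+O(\epsilon)\,d\tau.$$
Before $\zeta$ one has $\eta\le\bar\eta:=2\delta\epsilon^{-2}e^{2L/\epsilon}$, and $\bar\eta/\epsilon^2\to0$ by Eq. 5.

Apply Itô's formula to $\Phi_{\eta(s)}(\Theta)$. The first two $s$-derivatives are $O(\eta)$, because $|G_\eta|\le\pi/2$, $|G_{\eta\eta}|\le1/\eta$ and $|\eta'|+|\eta''|\le6\eta$. There is no cross variation between $s$ and $\Theta$. Equation 12 therefore holds for the variable $\eta$, with two additional terms. One is a martingale with bracket $O(\bar\eta^2\tau)$. The other has derivative bounded by
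$$C\eta\big(1+\epsilon^{-1}|\psi_\eta(q)|\big)\le C\bar\eta+C\epsilon^{-1}\sqrt{\bar\eta/|q|}.$$
Both vanish in the limit, the second by Eq. 11. The bounds in Eq. 13 hold with $\bar\eta$ on the right, so the other terms converge as in Lemma 3.1. For every $T$,
$$\sup_{\tau\le\zeta\wedge T}|Y_\tau+\ell^\epsilon-H_\tau|\to0\quad\text{in probability}.$$

The law of $(\Theta,H)$ converges to its law under $\mathbb P_\theta$. Under that law $S$ is finite, by $\inf p_L>0$ and Lévy's zero-one law. By Lemma 3.2, $H$ crosses the boundary at time $S$ with nonzero derivative. For $\ell>0$, this proves convergence of the exit time and position.

For $\ell=0$ we must also exclude an immediate exit. While $q\le Q(\theta)/2$, the drift of $Y$ is at most $-c$ and its variance rate is at most $2\epsilon^2$. The probability that $Y$ rises by $\epsilon$ during this initial period is at most $e^{-c/\epsilon}$. △

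**Lemma 4.4 (passage through an eigenvector)** *If $X$ starts at $\rho=\epsilon^2$ with direction tending to $\theta\in\Sigma^-$, its direction on leaving $\mathcal C$ converges in law to $\Gamma(\theta,\cdot)$. If $X$ starts at $v$, the limit is $\nu$.*

**Proof** Fix a continuous $f$ with $|f|\le1$, and $\alpha\in(0,\frac12)$. Choose $\ell$ with $|\hat K_\ell f-\nu f|\le\alpha$ on $\Sigma$.

As $L\to\infty$, the probability $\mathbb P_{\theta'}(T_{\ell-L}<T_\ell<\infty)$ tends to zero uniformly in $\theta'$. Indeed, if $m<0$, it is at most $\sup p_L$. If $m\ge0$, it equals $\mathbb P_{\theta'}(T_{\ell-L}<T_\ell)$. This is continuous in $\theta'$ by Lemmas 3.1 and 3.2, and Dini's theorem applies. Fix $L$ so that this probability is at most $\alpha\inf p_\ell$, and so that $\mathbb P_\theta(T_{-L}<T_0<\infty)\le\alpha$.

Call a *trial* a piece of path that starts at $Y=-\ell$ and ends when $Y\in\{-L,0\}$. It *succeeds* if it ends at $0$. Lemma 4.3 holds along all convergent sequences of initial directions, hence uniformly on $\Sigma$. The limiting success probability is at least $(1-\alpha)\inf p_\ell>0$. For small $\epsilon$, the mean of $f$ at the end of a trial, given success, is therefore within $4\alpha$ of $\nu f$ for every initial direction.

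Suppose $X$ starts with $Y\le-L$, which includes starting at $v$. Begin a trial when $Y$ reaches $-\ell$, and after each failure wait until it reaches $-\ell$ again. The path is continuous and leaves $\mathcal C$ in finite time. It therefore leaves at the end of a successful trial, after finitely many failures. By the strong Markov property, the mean of $f$ at exit is an average of the conditional means above. It is thus within $4\alpha$ of $\nu f$. This proves the second assertion.

For the first, apply Lemma 4.3 with limiting level $0$ and $\ell^\epsilon=\epsilon\log(1/\epsilon)$. Paths that exit before reaching $-L$ contribute $K_0f(\theta)$, up to $\alpha+o(1)$. The remaining paths have probability $\omega(\theta)$, up to $\alpha+o(1)$, and the preceding paragraph applies to them. The total differs from $\Gamma f(\theta)$ by at most $6\alpha+o(1)$. △

We can now state the main result.

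**Theorem 4.5 (selected complete solution)** *Let $A$ be a symmetric $n\times n$ matrix with simple eigenvalues, $n\ge3$. Let $x_0\in S^{n-1}$ satisfy $\lambda_{j-1}<r_A(x_0)<\lambda_j$ and $v_j^Tx_0\ne0$, and put $t_k=(\lambda_k-r_A(x_0))/2$. As $\epsilon\to0$ with $\epsilon\log(1/\delta)\to\infty$, the diffusion of Eq. 4 started at $x_0$ converges in law, for uniform convergence on compact time intervals. The limit $x(t)$ has the following properties, of which the first two determine its law.*

*i) Almost surely $x$ is a complete solution of Eq. 1 starting at $x_0$, and $x(t_k)=\pm v_k$ for $k=j,\dots,n$.*

*ii) For $j\le k<n$, given the path up to $t_k$, the escape direction has law*
$$\Gamma_k(\theta,\cdot)=\mathbb P_\theta(T_0<\infty,\ \Theta_{T_0}\in\cdot)+\omega_k(\theta)\,\nu_k,$$
*where $\theta$ is the arrival direction. This law is equivalent to surface measure on $\Sigma_k^+$.*

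*iii) The restart probability $\omega_k(\theta)$ is positive if and only if $m_k<0$. It vanishes for $k=2$, and is positive for $k=n-1$ when $n\ge4$.*

**Proof** Away from the sets $r_A=\lambda_i$, the field $V_\delta$ converges smoothly to that of Eq. 1. By Gronwall's inequality, $X$ follows the deterministic orbit in probability, uniformly over compact families of orbit segments that avoid these sets.

Consider one passage. Let the starting point converge to $x'$, with $\lambda_{k-1}<r_A(x')<\lambda_k$, $k<n$ and $v_k^Tx'\ne0$. The orbit of $x'$ reaches $v=\pm v_k$ with an arrival direction $\theta\in\Sigma_k^-$. For small fixed $\rho_1$, the process follows this orbit to $\rho=\rho_1$, and Lemma 4.1 i) carries it to $\rho=\epsilon^2$. Since $\rho_1$ is arbitrary, the hitting time of $\rho=\epsilon^2$ converges in probability to the arrival time. The direction converges to $\theta$, and the preceding path converges to the orbit.

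By Lemmas 4.2 and 4.4, the process leaves $\mathcal C$ after a further time that tends to zero in probability. Its exit direction $Z^\epsilon$ converges in law to $\Gamma_k(\theta,\cdot)$. For small $\epsilon$, with probability as close to one as desired, $Z^\epsilon$ lies in a fixed compact subset of $\Sigma_k^+$.

Lemma 4.1 ii) then carries the process to $\rho=\rho_1$ in time $O(\rho_1^2)$, with a change of direction $O(\rho_1^2)$. From there it follows a deterministic orbit. By Eq. 3, the constants $b$ of that orbit are within $O(\rho_1^2)$ of those of the solution leaving $v$ along $Z^\epsilon$. Let $\epsilon\to0$ and then $\rho_1\to0$. This proves convergence in law up to any time at which the limiting quotient is below $\lambda_{k+1}$.

The escape law is absolutely continuous, so $b_{k+1}\ne0$ almost surely. The Markov property lets us repeat the argument at the next eigenvector. Induction gives convergence on $[0,t]$ for every $t<t_n$.

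By Eq. 6, $r_A(X)$ is nondecreasing up to an error that tends to zero in probability, uniformly on bounded time intervals. Once close to $\pm v_n$, the process thus stays close to it on such intervals. Letting $t\uparrow t_n$ completes the proof of convergence and of i) and ii). Point iii) is Proposition 3.5. △

**Remark 4.6** The two terms of the escape law correspond to different depths of approach. By Lemma 4.3, $\omega_k(\theta)$ is the probability that $X$ reaches $\rho=\epsilon e^{-L/\epsilon}$ during its passage, in the limit $\epsilon\to0$ followed by $L\to\infty$. By the proof of Lemma 4.4, such paths leave as if they had been started at the eigenvector. □

## 5 Conclusions

For simple eigenvalues and generic initial points, vanishing isotropic noise in the regime of Eq. 5 selects a single probability law on the complete solutions of the Rayleigh quotient flow. The selected solution visits every eigenvalue above its initial quotient, and its escape law at each intermediate eigenvector depends on how it arrived. Whether that information can be lost in a restart is decided by the sign of the principal value mean of $1/Q_k$. A closed form for the escape law has been obtained only in the grazing limit. Repeated eigenvalues, anisotropic noise and the regime in which $\epsilon\log(1/\delta)$ stays bounded are not treated here.
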